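\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\asc}{\operatorname{asc}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Gauss--Seidel iterative methods for general $H$-matrices:\\ convergence criteria and sharp bounds\\ on the proportion of divergent orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauss--Seidel methods may diverge for a nonsingular general $H$-matrix whose comparison matrix is singular. Zhang, Ye, Zhong and Luo proposed convergence criteria for a given ordering of the unknowns. We first correct their criterion for the symmetric method and give a criterion for an arbitrary periodic sequence of updates. We then determine how many orderings can fail. Let $A$ be a nonsingular irreducible general $H$-matrix with nonzero diagonal entries, and let $r$ be the cyclomatic number of its undirected graph. The forward method diverges for at most the proportion $2/(r+1)$ of all orderings, and for at most $2/(r+2)$ if the digraph of $A$ has a cycle of length two. The first bound is attained for every $r\ge1$ and the second for every $r\ge0$. The symmetric method converges either for no ordering or for at least $2/15$ of them, and this constant is also sharp. For both methods we list the matrices for which no ordering works.

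\medskip\noindent
{\bf Key words.} Gauss--Seidel methods; general $H$-matrices; diagonally equipotent matrices; orderings; cyclomatic number.

\smallskip\noindent
{\bf AMS subject classifications.} 65F10, 15A18, 05C50.
\end{abstract}

\section{Introduction}
Consider a linear system
\begin{equation}\label{system}
Ax=b,\qquad A=(a_{ij})\in\mathbb C^{n\times n}.
\end{equation}
\emph{Throughout the paper all diagonal entries of $A$ are nonzero.} Write $A=D_A-L_A-U_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular. The forward, backward and symmetric Gauss--Seidel methods (FGS, BGS, SGS) have the iteration matrices
\[
H_{FGS}=(D_A-L_A)^{-1}U_A,\qquad H_{BGS}=(D_A-U_A)^{-1}L_A,\qquad H_{SGS}=H_{BGS}H_{FGS}.
\]
We say that a method \emph{converges} if its iteration matrix has spectral radius less than $1$, and that it \emph{diverges} otherwise.

All three methods converge for invertible $H$-matrices \cite{AV,Varga}. Bru, Corral, Gim\'enez and Mas \cite{Bru} studied the wider class of general $H$-matrices, whose comparison matrices may be singular $M$-matrices. It contains all nonstrictly diagonally dominant matrices. For this class Zhang, Ye, Zhong and Luo \cite[Theorems 4.24--4.27]{ZYZL} stated necessary and sufficient conditions for the convergence of FGS, BGS and SGS in terms of ray patterns. Zhang, Xue and Luo \cite{ZXL} later considered SOR methods. Two examples show what the results of \cite{ZYZL} leave open.

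\begin{example}\label{ex:order}
For the following matrix from \cite[Example 1.1]{ZYZL}, FGS diverges and BGS converges:
\[
A=\begin{bmatrix}2&1&1\\-1&2&1\\-1&-1&2\end{bmatrix}.
\]
Since BGS is FGS with the unknowns listed in reverse, a change of ordering removes the divergence. A criterion for one ordering does not say whether this is typical, or when it is possible.
\end{example}

\begin{example}\label{ex:counter}
The matrices
\[
A_1=\begin{bmatrix}1&-1&0\\0&1&-1\\1&0&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}2&-1&-1\\1&1&0\\1&0&1\end{bmatrix}
\]
are irreducible and diagonally equipotent, with determinants $2$ and $4$. According to Corollary 4.17 and Theorem 4.27 of \cite{ZYZL}, SGS should converge for both. However, with $\one=(1,1,1)^T$, one SGS iteration gives
\[
H_{SGS}(A_1)z=-z_2\one,\qquad H_{SGS}(A_2)z=-\tfrac12(z_2+z_3)\one .
\]
So $-1$ is an eigenvalue in both cases. The proof of \cite[Theorem 4.16]{ZYZL} treats a certain matrix of order $2n$ as irreducible, but the $n$th column of that matrix vanishes off the diagonal.
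\end{example}

We therefore ask two questions. What is the correct criterion for SGS? And for how many orderings can a Gauss--Seidel method fail? Let $q_F(A)$ and $q_S(A)$ be the proportions of the $n!$ permutation matrices $P$ for which FGS and SGS, respectively, diverge for $PAP^T$. The proportion for BGS equals $q_F(A)$.

The first question is answered by Theorem \ref{th:sgs}, which follows from a criterion for arbitrary periodic updates (Theorem \ref{th:sweep}). Our main result, Theorem \ref{th:main}, concerns the second. If $A$ is a nonsingular irreducible general $H$-matrix and its undirected graph has cyclomatic number $r$, then
\[
q_F(A)\le\frac{2}{r+1},\qquad\text{and}\qquad q_F(A)\le\frac2{r+2}\quad\text{if $a_{ij}a_{ji}\ne0$ for some $i\ne j$}.
\]
These bounds are attained for every $r\ge1$ and every $r\ge0$, respectively. For such matrices with large $r$, the ray patterns that obstruct convergence in \cite{ZYZL} are thus destroyed by almost every reordering. Under the same hypotheses, either $q_S(A)=1$ or $q_S(A)\le13/15$, and the constant is sharp (Theorem \ref{th:qs}). Corollaries \ref{cor:fgs} and \ref{cor:all} decide, for reducible matrices as well, whether a convergent ordering or a convergent periodic sequence of updates exists.

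The influence of the ordering has been studied in other settings. Varga \cite{Varga59} compared orderings for SOR. For singular $M$-matrices, Schneider \cite{Sch} expressed the cyclic index of the iteration matrix through the circuits of $A$; see also \cite{BP}. Our cycle conditions are complex analogues of his, and Theorem \ref{th:fgs} is the FGS criterion of \cite{ZYZL} rewritten in this language. Oswald and Zhou \cite{OZ} analysed random reordering for Hermitian positive semidefinite matrices, and Frommer and Szyld \cite{FS} analysed randomized relaxation for invertible $H$-matrices. In those two settings every ordering converges, and the issue is the rate. We know of no earlier bound for $q_F$ or $q_S$ on general $H$-matrices.

Section 2 collects notation and known facts. Section 3 introduces the gap functions used to count orderings. Section 4 treats a fixed ordering and Section 5 treats reorderings. Section 6 contains the examples that prove sharpness, and Section 7 concludes.

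\section{Preliminaries}
Let $B=(b_{ij})=I-D_A^{-1}A$ be the Jacobi matrix, and let $|B|=(|b_{ij}|)$. The matrix $A$ is a \emph{general $H$-matrix}, written $A\in H_n$, if its comparison matrix $|D_A|-|L_A|-|U_A|$ is a possibly singular $M$-matrix. Since the diagonal is nonzero, this is equivalent to $\rho(|B|)\le1$ \cite{Bru}. The invertible $H$-matrices are those with $\rho(|B|)<1$. We write $[\,\cdot\,]$ for the indicator of a statement.

The digraph $\Gamma=\Gamma(A)$ has vertices $1,\dots,n$ and an arc $i\to j$ whenever $i\ne j$ and $a_{ij}\ne0$. Its cycles and walks are directed, cycles have no repeated vertices, and cycles of length two are allowed. The simple undirected graph $G=G(A)$ joins $i$ and $j$ when at least one of $i\to j$, $j\to i$ is an arc. If $G$ is connected, its \emph{cyclomatic number} is
\[
r=(\text{number of edges of }G)-n+1 .
\]

The \emph{blocks} of $A$ are its principal submatrices $A(\alpha)$ on the strongly connected components $\alpha$ of $\Gamma$, with the indices in their original order. A block is \emph{critical} if $\rho(|B(\alpha)|)=1$. We denote by $\K_n$, $n\ge2$, the set of irreducible matrices with $\rho(|B|)=1$. In the terminology of \cite{Bru,ZYZL} these are the irreducible mixed $H$-matrices, or equivalently the irreducible generalized diagonally equipotent matrices.

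\begin{definition}
The \emph{gain} of an arc is $g_{ij}=b_{ij}/|b_{ij}|$. The gain $g(W)$ of a walk $W$ is the product of the gains of its arcs. An arc $i\to j$ is an \emph{ascent} if $i<j$ and a \emph{descent} otherwise. For a closed walk $W$, read cyclically, $\asc(W)$ is the number of ascents, and $\val(W)$ is the number of \emph{valleys}, that is, of descents followed immediately by an ascent.
\end{definition}

A closed walk of positive length has $\asc(W)\ge1$ and $\val(W)\ge1$, and it has as many peaks (ascents followed by a descent) as valleys. A cycle of length two or three has exactly one valley.

\begin{lemma}[Wielandt; see \cite{Varga}]\label{le:wielandt}
Let $P\ge0$ be irreducible and $|M|\le P$. Then $\rho(M)\le\rho(P)$. If $\rho(P)=1$, then $1$ is an eigenvalue of $M$ if and only if $M=\Omega P\Omega^{-1}$ for a unitary diagonal matrix $\Omega$.
\end{lemma}

\begin{lemma}[cf.\ \cite{ES}]\label{le:potential}
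Let numbers $h_{ij}$ of modulus one be assigned to the arcs of a strongly connected digraph. Their product along every cycle is $1$ if and only if $h_{ij}=\omega_i/\omega_j$ on all arcs, for some numbers $\omega_i$ of modulus one.
\end{lemma}
\begin{proof}
If all cycle products are $1$, so are the products along all closed walks. Then the product along a walk from $i$ to a fixed root does not depend on the walk, and we call it $\omega_i$. The converse is clear.
\end{proof}

The two lemmas give a known singularity criterion; compare \cite[Lemma 4.5]{ZYZL}.

\begin{lemma}\label{le:singular}
A matrix $A\in\K_n$ is singular if and only if every cycle of $\Gamma(A)$ has gain $1$.
\end{lemma}

\section{Gap functions and their properties}
We generate a uniformly random ordering by choosing $\xi$ uniformly in $[0,1)^n$ and listing the indices by increasing $\xi_i$. Points with two equal coordinates are discarded. We also regard $[0,1)$ as a circle. This is the model behind the toric partial orders of Develin, Macauley and Reiner \cite{DMR}.

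\begin{definition}\label{def:gap}
Let $v$ be a vertex of $G$ and $R$ a nonempty set of neighbours of $v$. The numbers $\eta_u=(\xi_u-\xi_v)\bmod1$, $u\in R$, divide $[0,1]$ into $|R|+1$ \emph{spacings}.
\begin{enumerate}
\item The \emph{simple gap function} $\ell_{v,R}(\xi)$ is the sum of the first and last spacings. It is the length of the circular arc containing $\xi_v$ that is cut out by the points $\xi_u$, $u\in R$. Its \emph{weight} is $|R|-1$.
\item Let $R$ be partitioned into nonempty sets $R_1,R_2$. They are \emph{separated} if all the $\eta_u$ of one set precede all those of the other. In that case $\ell_{v,R_1,R_2}(\xi)$ is $\ell_{v,R}(\xi)$ plus the spacing between the two sets. Otherwise it is $\ell_{v,R}(\xi)$. If $|R_1|,|R_2|\ge2$, we call it a \emph{split gap function}, of weight $|R|-2$.
\end{enumerate}
In both cases $v$ is the \emph{centre} and $R$ is the \emph{support}.
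\end{definition}

If $|R_2|=1$, then $\ell_{v,R_1,R_2}=\ell_{v,R_1}$. Hence $\ell_{v,R_1,R_2}$ is a gap function of weight $|R|-2$ for every partition into two nonempty sets.

The $\eta_u$ are independent and uniform. We use two standard facts about $j$ such points \cite{DN}. Their order is uniformly distributed and independent of the spacings. The sum of $k$ specified spacings has the beta distribution with parameters $k$ and $J=j+1-k$, whose moment of order $\theta\ge0$ is
\[
\beta_{k,J}(\theta)=\prod_{i=k}^{k+J-1}\frac{i}{i+\theta}.
\]
In particular, the logarithm of a gap function is integrable.

\begin{lemma}\label{le:beta}
Let $k,J\ge1$ be integers and $\theta\ge0$. If $c\ge k$ and $c+\theta J\ge k+J$, then $\beta_{k,J}(\theta)\le c/(c+\theta J)$.
\end{lemma}
\begin{proof}
The function $\Pi=1/\beta_{k,J}$ is convex and log-concave on $[0,\infty)$, with $\Pi(0)=1$ and $\Pi(1)=1+J/k$. For $\theta\ge1$, convexity gives $\Pi(\theta)\ge1+\theta J/k\ge1+\theta J/c$.

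For $\theta<1$, log-concavity gives $\Pi(\theta)\ge(1+J/k)^\theta$. Put $c_0=k+(1-\theta)J$. Then $c\ge c_0\ge k(1+J/k)^{1-\theta}$, the last step by Bernoulli's inequality. So $c_0\Pi(\theta)\ge k+J=c_0+\theta J$, and $\Pi(\theta)\ge1+\theta J/c_0\ge1+\theta J/c$.
\end{proof}

\begin{lemma}\label{le:moment}
Let $\ell$ be a gap function of weight $J\ge1$. Let $c\ge2$ and $m\ge0$ be integers with $c+m\ge J+2$. Let $O$ be an event that depends only on the order of the $\eta_u$ in the support of $\ell$, with $\Pr(O)\le2/c$. Then
\[
\E\bigl[\one_O\,\ell^{\,m/J}\bigr]\le\frac2{c+m}.
\]
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Let $m\ge1$ and $\theta=m/J$. If $\ell$ is simple, the expectation is $\Pr(O)\beta_{2,J}(\theta)$, and Lemma \ref{le:beta} applies.

Let $\ell$ be split, with support of size $j=J+2$. Given the order of the $\eta_u$, the mean of $\ell^\theta$ is $\beta_{3,J}(\theta)$ if the two sets are separated, and $\beta_{2,J+1}(\theta)$ otherwise. Moreover,
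\[
\beta_{3,J}(\theta)=\Bigl(1+\frac\theta2\Bigr)\beta_{2,J+1}(\theta),\qquad
\beta_{2,J}(\theta)=\Bigl(1+\frac\theta j\Bigr)\beta_{2,J+1}(\theta).
\]
If $c\ge j$, then $c\ge3$ and $c+m\ge J+3$. We bound the expectation by $(2/c)\beta_{3,J}(\theta)$ and apply Lemma \ref{le:beta} with $k=3$.

Suppose $c\le j-1$. Separation has probability $2/\binom j{|R_1|}\le4/(j(j-1))$. So the expectation is at most
\[
\Bigl(\frac2c+\frac{2\theta}{j(j-1)}\Bigr)\beta_{2,J+1}(\theta)
\le\frac2c\Bigl(1+\frac\theta j\Bigr)\beta_{2,J+1}(\theta)=\frac2c\,\beta_{2,J}(\theta),
\]
and Lemma \ref{le:beta} applies with $k=2$.
\end{proof}

\begin{lemma}\label{le:orientation}
Orient each edge of a simple graph with $e$ edges from its earlier to its later end in a uniformly random ordering of the vertices. Any given orientation arises with probability at most $1/(e+1)$.
\end{lemma}
\begin{proof}
We use induction on the number $j$ of vertices; the case $e=0$ is trivial. Let $I$ be the set of vertices with no entering edge in the given orientation, and let $d_v$ be the degree of $v$. The first vertex must belong to $I$. By induction the probability is at most
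\[
\frac1j\sum_{v\in I}\frac1{e+1-d_v}=\frac1{j(e+1)}\Bigl(|I|+\sum_{v\in I}\frac{d_v}{e+1-d_v}\Bigr).
\]
It remains to bound the last sum by $j-|I|$. We may assume that $I\ne\emptyset$ and $d=\max_{v\in I}d_v\ge1$. No edge joins two vertices of $I$, so $\sum_{v\in I}d_v\le e$ and $d\le j-|I|$. The sum is therefore at most $e/(e+1-d)$, and this is at most $d$ because $(d-1)(e-d)\ge0$.
\end{proof}

\section{Convergence of Gauss--Seidel iterative methods}
We begin with the criterion of \cite{ZYZL} for FGS, in the form that we need. For BGS, ascents are replaced by descents.

\begin{theorem}[cf.\ \cite{ZYZL}]\label{th:fgs}
Let $A\in H_n$. Then $\rho(H_{FGS})\le1$. A number $\lambda$ with $|\lambda|=1$ is an eigenvalue of $H_{FGS}$ if and only if some critical block satisfies
\begin{equation}\label{fgs-cycle}
g(C)=\lambda^{\asc(C)}\quad\text{for all its cycles }C.
\end{equation}
Condition \eqref{fgs-cycle} is equivalent to the existence of numbers $\omega_i$ of modulus one such that
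\begin{equation}\label{fgs-potential}
g_{ij}=\lambda^{[i<j]}\,\omega_i/\omega_j\quad\text{on all arcs of the block}.
\end{equation}
\end{theorem}
\begin{proof}
Let $|\lambda|\ge1$ and $M=D_A^{-1}(L_A+\lambda^{-1}U_A)$. Then $|M|\le|B|$ and
\[
\det(\lambda I-H_{FGS})=\lambda^n\det(I-M)=\lambda^n\prod_\alpha\det(I-M(\alpha)),
\]
where $\alpha$ runs over the blocks. A noncritical block gives a nonzero factor. By Lemma \ref{le:wielandt}, a critical block gives a zero factor exactly when $M(\alpha)=\Omega|B(\alpha)|\Omega^{-1}$ for a unitary diagonal $\Omega$. Since the block contains an ascent, this means that $|\lambda|=1$ and \eqref{fgs-potential} holds. Lemma \ref{le:potential} gives the equivalence with \eqref{fgs-cycle}.
\end{proof}

A \emph{sweep} is a finite sequence $\sigma=(\sigma_1,\dots,\sigma_N)$ that contains every index at least once. At step $t$, equation $\sigma_t$ of \eqref{system} is solved for $x_{\sigma_t}$, using the current values of the other unknowns. Let $H_\sigma$ be the iteration matrix of the whole sweep. FGS is the sweep $(1,\dots,n)$, and SGS is the sweep $(1,\dots,n,n,\dots,1)$. If $A$ is singular, then $H_\sigma$ fixes its null vectors, so no sweep converges.

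For $j\ne\sigma_t$, let $p(t,j)$ be the last step before $t$ that updates $j$, the steps being read cyclically. Let $B^\sigma$ be the $N\times N$ matrix with entry $b_{\sigma_tj}$ in position $(t,p(t,j))$ for all such $t,j$, and with zeros elsewhere. Put $A^\sigma=I-B^\sigma$. A strongly connected component is \emph{final} if no arc leaves it.

\begin{theorem}\label{th:sweep}
Let $A\in H_n$ and let $\sigma$ be a sweep. Then $\rho(H_\sigma)\le1$. The sweep converges if and only if, for every critical block, the subsequence of $\sigma$ in that block converges for that block.

If $A\in\K_n$, then a number $\lambda$ with $|\lambda|=1$ is an eigenvalue of $H_\sigma$ if and only if some final component of $\Gamma(A^\sigma)$ satisfies $g(C)=\lambda^{\asc(C)}$ for all its cycles $C$.
\end{theorem}
\begin{proof}
Let $X:\mathbb C^n\to\mathbb C^N$ send an initial vector to the list of the $N$ values computed during the sweep with $b=0$. Let $Y:\mathbb C^N\to\mathbb C^n$ select, for each index, the entry belonging to its last update. Then $H_\sigma=YX$. If $p(t,j)>t$, then $j$ has not been updated before step $t$, and $p(t,j)$ is its last update in the sweep. Hence $H_{FGS}(A^\sigma)=XY$, and the two iteration matrices have the same nonzero eigenvalues.

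Define $Q$ by $(Qz)_t=z_{\sigma_t}$. Then $|B^\sigma|Q=Q|B|$, so $|B^\sigma|^k\one=Q|B|^k\one$ for all $k$. Thus $\||B^\sigma|^k\|_\infty=\||B|^k\|_\infty$ and $\rho(|B^\sigma|)=\rho(|B|)$. Theorem \ref{th:fgs}, applied to $A^\sigma$, gives $\rho(H_\sigma)\le1$, with strict inequality if $\rho(|B|)<1$.

A permutation that brings $A$ to Frobenius normal form makes the matrix of each single step block triangular. So $H_\sigma$ becomes block triangular, and its diagonal blocks are the iteration matrices of the subsequences. This proves the reduction to critical blocks.

Finally, let $A\in\K_n$, and let $z>0$ satisfy $|B|z=z$. Then $|B^\sigma|Qz=Qz$, so $|B^\sigma|$ is diagonally similar to a stochastic matrix. Its components of spectral radius one are therefore exactly the final ones, and Theorem \ref{th:fgs} applies.
\end{proof}

Call an index $v$ \emph{two-sided} if it is entered by an ascent and by a descent, and is also left by an ascent and by a descent. In other words, row $v$ and column $v$ both have nonzero entries on each side of the diagonal. For a block, only the arcs within the block are counted.

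\begin{theorem}\label{th:sgs}
Let $A\in H_n$. Then SGS converges if and only if $A$ is nonsingular and every critical block has at least one of the following properties:
\begin{enumerate}
\item it has a two-sided index;
\item there is no $\lambda$ with $|\lambda|=1$ such that $g(C)=\lambda^{\val(C)}$ for all its cycles $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{th:sweep} we may assume that $A\in\K_n$ is nonsingular. Write $i'$ and $i''$ for the steps that update $i$ in the forward and backward halves of the sweep $\sigma$. An arc $i\to j$ of $\Gamma(A)$ gives two arcs of $\Gamma(A^\sigma)$ with the same gain, one from $i'$ and one from $i''$. Both end at $j'$ if $j<i$, and at $j''$ if $j>i$. The ascents of $\Gamma(A^\sigma)$ are exactly the arcs of the form $i'\to j''$.

Every walk of $\Gamma(A)$ lifts from either copy of its first vertex, and the copy at which the lift ends is determined by the last arc. Since $\Gamma(A)$ is strongly connected, every step that has an entering arc can be reached from every step. These steps thus form the only final component. Its closed walks correspond to those of $\Gamma(A)$, with ascents corresponding to valleys. By Theorem \ref{th:sweep}, SGS diverges if and only if some $\lambda$ of modulus one satisfies
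\begin{equation}\label{sgs-walk}
g(W)=\lambda^{\val(W)}\quad\text{for all closed walks $W$ of }\Gamma(A).
\end{equation}
By Lemma \ref{le:singular}, such a $\lambda$ differs from $1$.

Suppose that $v$ is two-sided. Choose a closed walk $W_1$ that leaves $v$ by an ascent and returns by a descent, and a closed walk $W_2$ that leaves $v$ by a descent and returns by an ascent. The concatenation $W_1W_2$ has no valley at either junction, so $\val(W_1W_2)=\val(W_1)+\val(W_2)-1$. Then \eqref{sgs-walk} would force $\lambda=1$. Hence SGS converges.

Suppose that no index is two-sided. At each vertex, either all entering arcs or all leaving arcs are then of one type. So $\val(W_1W_2)=\val(W_1)+\val(W_2)$ for any two closed walks at a common vertex. Splitting closed walks at repeated vertices, we see that \eqref{sgs-walk} holds as soon as it holds for cycles.
\end{proof}

In Example \ref{ex:counter}, neither matrix has a two-sided index, and every cycle has gain $-1$ and one valley. Theorem \ref{th:sgs} thus accounts for the divergence.

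The criteria do not require a list of all cycles. In the next statement, arithmetic operations, moduli and equality tests are exact and have unit cost.

\begin{proposition}\label{pr:test}
For $A\in\K_n$, the convergence of FGS, BGS or SGS can be decided in a number of operations linear in the number of nonzero entries of $A$.
\end{proposition}
\begin{proof}
By Theorem \ref{th:sweep} it suffices to decide whether \eqref{fgs-potential} is solvable on a strongly connected digraph with $\nu\le2n$ vertices and at most twice as many arcs as $\Gamma(A)$. Eliminate the $\omega_i$ along a spanning tree. Each remaining arc gives an equation $\lambda^k=\gamma$ with $|\gamma|=1$ and, after inverting if necessary, $0\le k\le\nu$.

Equations with $k=0$, or with a repeated exponent, are checked for consistency and dropped. While two or more equations remain, divide the one with the largest exponent by the one with the smallest, and check the result in the same way. The largest exponent decreases each time, so there are at most $\nu$ such steps. A single equation with $k\ge1$ is always solvable.
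\end{proof}

\section{Convergence of reordered Gauss--Seidel iterative methods}
Reordering does not change the gains. It only changes which arcs are ascents. The orderings induced on different blocks are independent, so Theorem \ref{th:sweep} gives, for $A\in H_n$,
\begin{equation}\label{product}
1-q_X(A)=\prod_{A(\alpha)\text{ critical}}\bigl(1-q_X(A(\alpha))\bigr),\qquad X\in\{F,S\}.
\end{equation}
It is therefore enough to study $\K_n$.

\begin{theorem}\label{th:main}
Let $A\in\K_n$ be nonsingular, and let $r$ be the cyclomatic number of $G(A)$.
\begin{enumerate}
\item[\rm I.] If $\Gamma(A)$ has a cycle of length two, then $q_F(A)\le2/(r+2)$.
\item[\rm II.] If it has none, then $r\ge1$ and $q_F(A)\le2/(r+1)$.
\end{enumerate}
Equality is attained by a real diagonally equipotent matrix for each $r\ge0$ in case {\rm I} and for each $r\ge1$ in case {\rm II}.
\end{theorem}

We first fix the notation for the proof. Put $s=r$ in case I and $s=r-1$ in case II, so that the assertion is $q_F(A)\le2/(s+2)$. Let $\cE$ be the set of $\xi\in[0,1)^n$ for whose ordering FGS diverges. Its volume is $q_F(A)$.

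For each edge of $G$, choose one arc $u\to v$ of $\Gamma$ lying over it. Assign the following values to the two steps along that edge:
\[
\hat g(u,v)=g_{uv},\quad \hat g(v,u)=g_{uv}^{-1},\qquad
w_\xi(u,v)=[\xi_u<\xi_v],\quad w_\xi(v,u)=-[\xi_u<\xi_v].
\]
Extend $\hat g$ multiplicatively and $w_\xi$ additively to walks in $G$. For any step from $u$ to $v$, in either direction, $w_\xi(u,v)$ differs from $[\xi_u<\xi_v]$ by a constant independent of $\xi$.

By \eqref{fgs-potential} and Lemma \ref{le:singular}, for every $\xi\in\cE$ there is a number $\lambda\ne1$ such that
\begin{equation}\label{undirected}
\hat g(Z)=\lambda^{w_\xi(Z)}\quad\text{for all closed walks $Z$ in }G.
\end{equation}
In case I, \eqref{fgs-cycle} shows that $\lambda$ is the gain of a cycle of length two, so $\lambda$ does not depend on $\xi$. In case II it may depend on $\xi$, and we eliminate it:
\begin{equation}\label{cross}
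\hat g(Z')^{w_\xi(Z)}=\hat g(Z)^{w_\xi(Z')}\quad\text{for $\xi\in\cE$ and all closed walks $Z,Z'$ in }G.
\end{equation}
A vertex set $T$ is \emph{connected} if the induced graph $G[T]$ is connected. It is \emph{balanced} if $\hat g(Z)=1$ for all closed walks $Z$ in $G[T]$. In case II every arc has been chosen, so Lemma \ref{le:singular} provides a cycle $Z_*$ with $\hat g(Z_*)\ne1$. In particular $r\ge1$, and the whole vertex set is unbalanced.

The next lemma says that, on $\cE$, the positions of a connected set confine each adjacent vertex to one gap, with a single exception.

\begin{lemma}\label{le:step}
Let $T$ be connected, and let $v\notin T$ have a nonempty set $R$ of neighbours in $T$. Call the pair $(T,v)$ \emph{special} if we are in case {\rm II}, $T$ is balanced and $T\cup\{v\}$ is not. There is a gap function $\ell$, with centre $v$ and support contained in $R$, such that for every $\xi\in\cE$ the set
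\[
F(\xi)=\{\xi'_v:\ \xi'\in\cE,\ \xi'_u=\xi_u\text{ for all }u\in T\}
\]
has measure at most $\ell(\xi)$. The weight of $\ell$ is $|R|-2\ge0$ if the pair is special, and $|R|-1$ otherwise.
\end{lemma}
\begin{proof}
Call $\xi,\xi'\in\cE$ \emph{ambiguous} if they agree on $T$, but $\xi_v$ and $\xi'_v$ lie in different circular arcs cut out by the points $\xi_u$, $u\in R$. If no ambiguous points exist, then $F(\xi)$ has measure at most $\ell_{v,R}(\xi)$. This settles the nonspecial case. In the special case $|R|\ge2$, since adding a pendant vertex preserves balance, and we take $\ell_{v,R\setminus\{u\}}\ge\ell_{v,R}$ for any $u\in R$.

Now suppose that $\xi,\xi'$ are ambiguous, say with $\xi_v<\xi'_v$. Then
\[
R'=\{u\in R:\ \xi_v<\xi_u<\xi'_v\}
\]
is a nonempty proper subset of $R$. For distinct $u,u'\in R$, fix a closed walk $Z_{uu'}$, independent of $\xi$ and $\xi'$, that passes through $u,v,u'$ and returns to $u$ within $T$. The difference $\Delta=w_{\xi'}-w_\xi$ vanishes on walks in $G[T]$, and
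\[
\Delta(Z_{uu'})=[u\in R']-[u'\in R'].
\]
In particular, there is a closed walk $Z_0$ with $\Delta(Z_0)=1$. In case I, \eqref{undirected} then gives $\lambda=1$, which is impossible. So we are in case II. Dividing \eqref{cross} for $\xi'$ by \eqref{cross} for $\xi$, we obtain
\[
\hat g(Z)=\zeta^{\Delta(Z)}\quad\text{for all closed walks $Z$ in $G$},\qquad\text{where }\zeta=\hat g(Z_0).
\]
The choice $Z=Z_*$ shows that $\zeta\ne1$. Hence $T$ is balanced, $T\cup\{v\}$ is not, and the pair is special. Moreover, $u$ and $u'$ lie in the same part of $\{R',R\setminus R'\}$ if and only if $\hat g(Z_{uu'})=1$. This partition is therefore the same for all ambiguous points. Denote it by $\{R_1,R_2\}$.

If $\xi,\xi'$ are ambiguous, then $R_1$ and $R_2$ lie on the two different circular arcs joining $\xi_v$ to $\xi'_v$. So they are separated as seen from $\xi_v$, and $\xi'_v$ lies in the spacing between them. Every other point of $F(\xi)$ lies in the gap containing $\xi_v$. Thus $\ell=\ell_{v,R_1,R_2}$ has the required property for all $\xi\in\cE$.
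\end{proof}

\begin{lemma}\label{le:start}
Let $S$ be a set of neighbours of a vertex $a$, and let $G[S]$ have $e$ edges. Put $c=e+1$ if we are in case {\rm II} and $S\cup\{a\}$ is unbalanced, and $c=e+2$ otherwise. Then $c\ge2$, and $\cE$ is contained in an event $O$ with $\Pr(O)\le2/c$ that depends only on the order of the numbers $\eta_u=(\xi_u-\xi_a)\bmod1$, $u\in S$.
\end{lemma}
\begin{proof}
Orient the edges of $G[S]$ by increasing $\eta$. For an edge $uu'$, let $Z$ be the triangle $a,u,u',a$. Then $w_\xi(Z)$ equals $[\eta_u<\eta_{u'}]$ plus a constant. If $\gamma\ne1$, the value of $\gamma^{w_\xi(Z)}$ therefore determines the orientation of $uu'$. These $e$ triangles are the fundamental cycles of the spanning star of $G[S\cup\{a\}]$. So this set is balanced exactly when $\hat g=1$ on all of them.

In case I, \eqref{undirected} fixes the orientation of every edge for $\xi\in\cE$. In case II with $S\cup\{a\}$ balanced, the same follows from \eqref{cross}, which gives $\hat g(Z_*)^{w_\xi(Z)}=1$. By Lemma \ref{le:orientation}, the resulting orientation has probability at most $1/(e+1)\le2/(e+2)$.

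In the remaining case one of the triangles, say $Z'$, has $\hat g(Z')\ne1$, and so $e\ge1$. The number $w_\xi(Z')$ has two possible values. For each of them, \eqref{cross} fixes the orientation of every edge. At most two orientations occur, and their total probability is at most $2/(e+1)$.
\end{proof}

We now reveal the vertices one at a time and apply Jensen's inequality, in the manner of entropy arguments such as \cite{Rad}. The sharp constant comes from starting at the gap function whose mean logarithm, per unit of weight, is closest to zero.

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $q=q_F(A)$. We may assume that $q>0$ and $s\ge1$. For a gap function $\ell$, let
\[
\delta(\ell)=\E[-\log\ell\mid\cE]\in[0,\infty).
\]
There are finitely many gap functions of weight between $1$ and $s$, and there is at least one, because $G$ contains a cycle. Among them choose $\ell_0$, of weight $J$, so that $\delta(\ell_0)/J$ is minimal. Let $a$ be its centre and $S$ its support. Let $e$, $c$ and $O$ be as in Lemma \ref{le:start}.

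Put $T_0=S\cup\{a\}$. List the other vertices as $v_1,\dots,v_k$ in such a way that each $v_i$ has $d_i\ge1$ neighbours in $T_{i-1}$, where $T_i=T_{i-1}\cup\{v_i\}$. The graph $G[T_0]$ has cyclomatic number $e$, so
\[
\sum_{i=1}^k(d_i-1)=r-e.
\]
Let $\ell_i$, of weight $J_i$, be the gap function that Lemma \ref{le:step} provides for $(T_{i-1},v_i)$. Exactly one of these pairs is special if we are in case II and $T_0$ is balanced. Otherwise none is. The total weight $m=\sum_iJ_i$ is thus as follows:
\[
\begin{array}{l|ccc}
 & s & c & m\\\hline
\text{case I} & r & e+2 & r-e\\
\text{case II, $T_0$ balanced} & r-1 & e+2 & r-e-1\\
\text{case II, $T_0$ unbalanced} & r-1 & e+1 & r-e
\end{array}
\]
In each case $c+m=s+2$. Since $c\ge2$, every $J_i$ is at most $s$. The choice of $\ell_0$ gives $\delta(\ell_i)\ge J_i\,\delta(\ell_0)/J$, an inequality that is trivial when $J_i=0$. Hence
\begin{equation}\label{delta}
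\sum_{i=1}^k\delta(\ell_i)\ge\frac mJ\,\delta(\ell_0).
\end{equation}

Consider
\[
\Phi=\int_{\cE}\frac{\ell_0^{\,m/J}}{\ell_1\cdots\ell_k}\,d\xi .
\]
By Jensen's inequality on $\cE$ and by \eqref{delta},
\begin{equation}\label{lower}
\Phi\ge q\exp\Bigl(\sum_{i=1}^k\delta(\ell_i)-\frac mJ\,\delta(\ell_0)\Bigr)\ge q.
\end{equation}

For an upper bound, let $\cE_i$ be the projection of $\cE$ onto the coordinates in $T_i$. The function $\ell_i$ depends only on these coordinates. Fix a point of $\cE_{i-1}$. By Lemma \ref{le:step}, the measure of its fibre in $\cE_i$ is at most the value of $\ell_i$ at any point of that fibre. Therefore
\[
\int_0^1\frac{\one_{\cE_i}}{\ell_i}\,d\xi_{v_i}\le\one_{\cE_{i-1}}.
\]
Integrating over $\xi_{v_k},\dots,\xi_{v_1}$ in turn, we find $\Phi\le\E[\one_O\,\ell_0^{\,m/J}]$. Since $c+m=s+2\ge J+2$, Lemma \ref{le:moment} gives $\Phi\le2/(s+2)$. Together with \eqref{lower}, this proves both bounds. Equality is shown in Examples \ref{ex:book} and \ref{ex:bip}.
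\end{proof}

\begin{corollary}\label{cor:fgs}
Let $A\in H_n$ be nonsingular. Then FGS diverges for every ordering if and only if some critical block is of one of the following types:
\begin{enumerate}
\item its digraph is a single cycle;
\item its undirected graph is a tree, and all its cycles of length two have the same gain.
\end{enumerate}
Every other critical block has $q_F\le2/3$.
\end{corollary}
\begin{proof}
By \eqref{product} we may assume that $A\in\K_n$. Theorem \ref{th:main} gives $q_F\le2/3$ unless $r=0$, or $r=1$ in case II.

If $r=0$, then all cycles have length two and one ascent. By Theorem \ref{th:fgs}, $q_F=1$ if their gains agree, and $q_F=0$ otherwise. If $r=1$ in case II, strong connectivity excludes bridges in $G$, so $\Gamma$ is a single cycle. Then \eqref{fgs-cycle} is solvable for every ordering.
\end{proof}

We turn to SGS. A \emph{book} is a digraph on vertices $u,v,a_1,\dots,a_k$, $k\ge1$, whose arcs are $v\to u$, all $u\to a_i$, all $a_i\to v$, and possibly $u\to v$.

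\begin{theorem}\label{th:qs}
Let $A\in\K_n$ be nonsingular.
\begin{enumerate}
\item If $\Gamma(A)$ is a single cycle, or a book whose cycles all have the same gain, then $q_S(A)=1$.
\item Otherwise $q_S(A)\le13/15$, and this constant is attained.
\item If the zero pattern of $A$ is symmetric, then $q_S(A)\le2/(n+r)$, where $r$ is the cyclomatic number of $G(A)$. This bound is attained for $r=0$ and every $n\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a cycle or a book, every vertex has in-degree one or out-degree one, so no index is ever two-sided. For a single cycle the equation $g(C)=\lambda^{\val(C)}$ is always solvable. In a book every cycle has one valley. So Theorem \ref{th:sgs} gives $q_S=1$ for a cycle and for a book with equal gains, and $q_S=0$ for any other book. This proves part 1.

For part 2 we may now assume that $\Gamma$ is neither a cycle nor a book. We show that SGS converges with probability at least $2/15$.

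\emph{Step 1.} Suppose that some vertex $v$ has two in-neighbours and two out-neighbours. Given $\xi_v=t$, the probability that $t$ separates the members of each of these two pairs is $2t(1-t)$, $t(1-t)$ or $4t^2(1-t)^2$, according as the pairs share two, one or no vertices. The integrals over $[0,1]$ are $1/3$, $1/6$ and $2/15$. On this event $v$ is two-sided, and SGS converges. From now on we assume that every vertex has in-degree one or out-degree one.

\emph{Step 2.} We claim that $\Gamma$ has a cycle of length at least four. Suppose not. Since $\Gamma$ is not a cycle, some vertex $u$ has out-degree at least two, and hence a unique in-neighbour $v$. Every arc lies on a cycle, of length at most three, so every out-neighbour $a\ne v$ of $u$ has an arc to $v$. Thus $v$ has in-degree at least two, and $u$ is its only out-neighbour.

Suppose that such a vertex $a$ has an out-neighbour $a'\ne v$. Then $a'\ne u$, and $u$ is the only in-neighbour of $a$. A cycle through $a\to a'$ must then contain the four vertices $v,u,a,a'$, which is impossible. So no arc leaves the set formed by $u$, $v$ and the out-neighbours of $u$, and $\Gamma$ is a book. This contradiction proves the claim.

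\emph{Step 3.} If a cycle of length at most three has gain $1$, then \eqref{sgs-walk} forces $\lambda=1$, and $q_S=0$. Otherwise we find cycles $C,C'$ and a vertex $a$ of $C'$ such that $g(C)\ne1$, $C'$ has length at least four, and $g(C')^{\val(C)}$ does not depend on $\xi_a$.

If there is a cycle of length at most three, take it as $C$. Then $\val(C)=1$, and any $C'$ from Step 2 will do. If there is none, let $C$ be a shortest cycle with $g(C)\ne1$; it exists by Lemma \ref{le:singular}. If $C$ misses a vertex $a$, take any cycle $C'$ through $a$. If $C$ contains all vertices, an arc outside $C$ closes a shorter cycle $C'$. Then $g(C')=1$, and any vertex $a$ of $C'$ will do.

Divergence implies $g(C)^{\val(C')}=g(C')^{\val(C)}$ by \eqref{sgs-walk}. So, when all other coordinates are fixed, two values of $\xi_a$ for which $\val(C')$ differs by one cannot both give divergence.

\emph{Step 4.} Let $u_0,u,a,v,v_0$ be consecutive vertices of $C'$, where $u_0=v_0$ is possible. The event $\{\xi_{u_0}<\xi_u,\ \xi_{v_0}<\xi_v\}$ does not involve $\xi_a$. Given $\xi_u$ and $\xi_v$, it has probability at least $\xi_u\xi_v$. On this event there is no valley at $u$ or $v$. As a function of $\xi_a$, the number $\val(C')$ is therefore a constant plus $[\xi_a<t]$, where $t=\min(\xi_u,\xi_v)$. By Step 3, SGS converges with conditional probability at least $\min(t,1-t)$.

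The disjoint event $\{\xi_{u_0}>\xi_u,\ \xi_{v_0}>\xi_v\}$ gives an equal contribution, as we see by counting peaks. Hence
\[
1-q_S\ge4\int_0^1\!\!\int_t^1ty\min(t,1-t)\,dy\,dt
=2\int_0^1t(1-t^2)\min(t,1-t)\,dt=\frac5{32}>\frac2{15}.
\]
This proves the bound in part 2.

For part 3, an index that is not two-sided precedes all its neighbours or follows all of them. If SGS diverges, this holds for every index. Since $G$ is connected, the ordering then induces one of at most two orientations of $G$. As $G$ has $n+r-1$ edges, Lemma \ref{le:orientation} gives the bound. Equality in parts 2 and 3 is shown in Example \ref{ex:bowtie}.
\end{proof}

\begin{corollary}\label{cor:all}
Let $A\in H_n$. A convergent sweep exists if and only if $A$ is nonsingular and no critical block has a single cycle as its digraph. In that case there is one of length at most $2n$. Given the critical blocks, it can be found by a randomized procedure whose expected cost, in the model of Proposition \ref{pr:test}, is linear in the number of nonzero entries of $A$.
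\end{corollary}
\begin{proof}
Nonsingularity is necessary, as noted in Section 4. If the digraph of a critical block is a cycle, then for any sweep of that block each vertex of the associated digraph in Theorem \ref{th:sweep} has out-degree one. A final component is then a single cycle, so the sweep diverges.

Conversely, suppose that the conditions hold, and consider a critical block. If its undirected graph is not a tree, then $q_F\le2/3$ by Corollary \ref{cor:fgs}. If it is a tree, the block has a symmetric zero pattern and order at least three, so $q_S\le2/3$ by part 3 of Theorem \ref{th:qs}. Draw random orderings of the block and test them by Proposition \ref{pr:test}. At most three trials are needed on average. Finally, concatenate the sweeps found for the critical blocks with one update of each remaining index, and apply Theorem \ref{th:sweep}.
\end{proof}

A convergent ordering is thus easy to find when one exists. It is much harder to decide whether all orderings converge.

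\begin{proposition}
Let $K$ be an irreducible skew-symmetric matrix with entries in $\{0,\pm1\}$, of order at least two, and let $A=\operatorname{diag}(|K|\one)+K$. Then $A\in\K_n$ is nonsingular, and it is NP-complete to decide whether $q_F(A)>0$.
\end{proposition}
\begin{proof}
The matrix $A$ is diagonally equipotent, and $g_{ij}=-k_{ij}$. Every cycle of length two has gain $-1$, so $A$ is nonsingular and only $\lambda=-1$ can satisfy \eqref{fgs-cycle}. By \eqref{fgs-potential}, an ordering diverges exactly when there are signs $\omega_i=\pm1$ such that $\omega_i\omega_jk_{ij}=1$ whenever $k_{ij}\ne0$ and $i$ precedes $j$. So the problem is in NP.

Regard $K$ as the oriented graph with an arc from $i$ to $j$ when $k_{ij}=1$. Then $q_F(A)>0$ if and only if this graph can be made acyclic by reversing all arcs between some vertex set and its complement. Klostermeyer \cite{Klo} proved that deciding this is NP-complete. Joining the components of an instance by bridges does not change the answer, so the problem remains NP-complete for connected graphs.
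\end{proof}

\section{Numerical examples}
All values below are exact. In the first three examples $A=I-B$ is real, irreducible and diagonally equipotent, and the entries of $B$ that are not listed are zero. Each of these matrices has a cycle of gain $-1$, so it is nonsingular by Lemma \ref{le:singular}.

\begin{example}\label{ex:book}
Let $r\ge1$. On the vertices $u,v,a_1,\dots,a_r$ put
\[
b_{vu}=-1,\qquad b_{ua_i}=1/r,\qquad b_{a_iv}=1.
\]
The digraph is a book with no cycle of length two, and the cyclomatic number is $r$. The cycle through $a_i$ has two ascents if $\xi_{a_i}$ lies on the circular arc from $\xi_u$ to $\xi_v$, and one ascent otherwise. The number $k$ of vertices $a_i$ on that arc is uniformly distributed on $\{0,\dots,r\}$.

All cycles pass through $u$, so the determinant in the proof of Theorem \ref{th:fgs} gives
\[
\det(\lambda I-H_{FGS})=\lambda^{n-2}\Bigl(\lambda^2+\frac{r-k}{r}\,\lambda+\frac kr\Bigr).
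\]
By \eqref{fgs-cycle}, FGS diverges exactly when $k=0$ or $k=r$. Hence $q_F=2/(r+1)$, which is equality in case II of Theorem \ref{th:main}. In contrast, $q_S=1$ for every $r$. Table 6.1 lists the results for $r=4$.

\begin{center}
Table 6.1. Spectral radii over the $720$ orderings for $r=4$.\\[4pt]
\begin{tabular}{c|ccccc}
$k$ & $0$ & $1$ & $2$ & $3$ & $4$\\\hline
number of orderings & $144$ & $144$ & $144$ & $144$ & $144$\\
$\rho(H_{FGS})$ & $1$ & $1/2$ & $\sqrt2/2$ & $\sqrt3/2$ & $1$\\
$\rho(H_{SGS})$ & $1$ & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
\end{example}

\begin{example}\label{ex:bip}
Let $r\ge0$. On the vertices $u,v,a_1,\dots,a_{r+1}$ put
\[
b_{ua_i}=b_{va_i}=\frac1{r+1},\qquad b_{a_iu}=b_{a_iv}=-\frac12 .
\]
Here $G=K_{2,r+1}$ has cyclomatic number $r$. The cycles of length two have gain $-1$, which forces $\lambda=-1$ in \eqref{fgs-cycle}. The other cycles have the form $u\to a_i\to v\to a_j\to u$ and have gain $1$. Such a cycle has two ascents if $\xi_{a_i}$ and $\xi_{a_j}$ lie on the same circular arc between $\xi_u$ and $\xi_v$, and an odd number otherwise.

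So FGS diverges exactly when all the $r+1$ points $\xi_{a_i}$ lie on one of the two arcs. This gives $q_F=2/(r+2)$, which is equality in case I of Theorem \ref{th:main}.
\end{example}

\begin{example}\label{ex:bowtie}
Let $n=5$ and
\[
b_{12}=b_{14}=\tfrac12,\qquad b_{23}=b_{45}=1,\qquad b_{31}=b_{51}=-1.
\]
The digraph consists of two triangles of gain $-1$ that share the vertex $1$. By Theorem \ref{th:sgs}, SGS converges exactly when this vertex is two-sided. By Step 1 in the proof of Theorem \ref{th:qs}, this has probability $2/15$. So $q_S=13/15$.

Next let $n\ge2$ be arbitrary, with $b_{1j}=1/(n-1)$ and $b_{j1}=-1$ for $j\ge2$. The graph is a star, and all cycles have gain $-1$. SGS diverges exactly when vertex $1$ comes first or last, so $q_S=2/n$.
\end{example}

\begin{example}
The tridiagonal matrix of \cite[Example 6.1]{ZYZL} has diagonal $(1,2,\dots,2,1)$, superdiagonal entries $-1$ and subdiagonal entries $1$. It is shown there that FGS and BGS diverge in the natural ordering. Its graph is a path and all its cycles have gain $-1$. By Corollary \ref{cor:fgs}, these two methods diverge in every ordering. By Theorem \ref{th:sgs}, SGS diverges exactly when the ordering alternates up and down along the path.
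\end{example}

\section{Conclusions}
For general $H$-matrices with nonzero diagonal entries, the convergence of any Gauss--Seidel sweep is decided by cycle gains. This gives a corrected criterion for the symmetric method.

For a nonsingular irreducible matrix of this class, the forward method diverges for at most the proportion $2/(r+1)$ of the orderings. The symmetric method converges for no ordering or for at least $2/15$ of them. Both results are sharp. The only nonsingular matrices of the class for which every sweep fails are those with a critical block that is a single cycle.

These results determine whether the spectral radius is below one. They give no estimate of its distance from one, which depends on the moduli of the entries as well as on their gains.

\begin{thebibliography}{99}
\bibitem{AV} G. Alefeld and R. S. Varga. Zur Konvergenz des symmetrischen Relaxationsverfahrens. \emph{Numer. Math.}, 25:291--295, 1976.

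\bibitem{BP} G. P. Barker and R. J. Plemmons. Convergent iterations for computing stationary distributions of Markov chains. \emph{SIAM J. Algebraic Discrete Methods}, 7:390--398, 1986.

\bibitem{Bru} R. Bru, C. Corral, I. Gim\'enez, and J. Mas. Classes of general $H$-matrices. \emph{Linear Algebra Appl.}, 429:2358--2366, 2008.

\bibitem{DN} H. A. David and H. N. Nagaraja. \emph{Order Statistics}, third edition. Wiley, 2003.

\bibitem{DMR} M. Develin, M. Macauley, and V. Reiner. Toric partial orders. \emph{Trans. Amer. Math. Soc.}, 368:2263--2287, 2016. arXiv:1211.4247.

\bibitem{ES} G. M. Engel and H. Schneider. Cyclic and diagonal products on a matrix. \emph{Linear Algebra Appl.}, 7:301--335, 1973.

\bibitem{FS} A. Frommer and D. B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.

\bibitem{Klo} W. F. Klostermeyer. Pushing vertices and orienting edges. \emph{Ars Combin.}, 51:65--75, 1999.

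\bibitem{OZ} P. Oswald and W. Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.}, 135:1207--1220, 2017. arXiv:1510.04727.

\bibitem{Rad} J. Radhakrishnan. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A}, 77:161--164, 1997.

\bibitem{Sch} H. Schneider. Theorems on $M$-splittings of a singular $M$-matrix which depend on graph structure. \emph{Linear Algebra Appl.}, 58:407--424, 1984.

\bibitem{Varga59} R. S. Varga. Orderings of the successive overrelaxation scheme. \emph{Pacific J. Math.}, 9:925--939, 1959.

\bibitem{Varga} R. S. Varga. \emph{Matrix Iterative Analysis}, second edition. Springer, 2000.

\bibitem{ZXL} C.-Y. Zhang, Z. Xue, and S. Luo. A convergence analysis of SOR iterative methods for linear systems with weak $H$-matrices. \emph{Open Math.}, 14, 2016. doi:10.1515/math-2016-0065.

\bibitem{ZYZL} C.-Y. Zhang, D. Ye, C.-L. Zhong, and S. Luo. Convergence on Gauss-Seidel iterative methods for linear systems with general $H$-matrices. arXiv:1410.3196, 2014. Statement numbers refer to this version.
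\end{thebibliography}

\end{document}
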